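\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathrm{N}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}

\begin{document}
\title{Uncomputable Capacity for Pattern-Constrained Half-Duplex Line Networks with an Interior Second Source}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study noise-free line networks in which the first node and one relay send independent messages to the last node. The relays are half-duplex in each of several bands, and each relay selects its transmit-listen pattern from a prescribed list. If the second source is the first or the last relay, the capacity region has a single-letter description. For every other position we prove that no algorithm, given the bands and the lists, can approximate the region to within any fixed number of bits. Five nodes with on-off signaling suffice, and four nodes suffice if arbitrary deterministic self-interference is allowed. The proof is a reduction from the undecidability of subgroup tests. The number of bands is unbounded, so the negative result does not apply to single-band networks.
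\end{abstract}

\section{Introduction}
A half-duplex relay can send information through its choice of when to listen~\cite{kra04}. This works best if the preceding node can predict the choice. In a line network with a single source, prediction is free, because every node knows all that its successors know. The capacity is then known for noise-free cascades of any length~\cite{LHK12}. Constrained codes for such networks are given in~\cite{KL}, and noisy two-hop channels are treated in~\cite{ZJNS}.

Prediction is no longer free once a relay has a message of its own. For this setting, Lutz, Hausl and K\"otter reached the cut-set bound when the rates of the relay sources are small enough~\cite{LHK12}. Lutz, Kramer and Hausl treated the whole capacity region for two sources when the second source is the first or the last relay~\cite{LKH10}. They left the other positions open, and observed that the difficulty is to find a converse.

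This paper gives a reason for that difficulty. We keep the channel law of~\cite{LKH10}, use it in several bands at once, and let each relay choose its pattern from a list. The arguments of~\cite{LKH10} still determine the capacity region for the first and the last relay (Theorem~\ref{th:ends}). Our main result is that, for \emph{every other} position, approximating the region is as hard as the halting problem (Theorem~\ref{th:main}). For this class of networks there is therefore no single-letter formula with computable cardinality bounds, no computable constant-gap approximation, and no computable sequence of converses that tends to the capacity region. The two cases of~\cite{LKH10} are exactly the solvable ones.

Uncomputability is known for channels with memory~\cite{EPG}, and Agarwal asked whether it occurs in memoryless networks~\cite{Aga}. Undecidability results for network coding appear in~\cite{Li,KY}, and a recent preprint treats the capacity of Gaussian networks~\cite{Gauss}. Those constructions use channel memory or large networks with parallel paths. Our networks are memoryless and have a single path of fixed length, no noise, two messages and one sink.

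The idea is as follows. The relay source has to present keys which it can only have obtained from its predecessor in earlier channel uses. Near a certain rate pair, this forces it to reuse pieces of its own message in a rigid way. The pattern of reuse links the time slots into a finite structure that obeys local rules of our choice. Whether such a structure exists is undecidable, even approximately, by a theorem of Bowen, Chapman, Lubotzky and Vidick~\cite{BCLV,BCV} that builds on $\mathsf{MIP}^*=\mathsf{RE}$~\cite{MIP}.

Several tools are borrowed. The key tables resemble those of Yao's garbled circuits~\cite{Yao}. Channels that reward a correct answer appear in~\cite{LALS}. Lemma~\ref{lem:fkn} is a variant of the theorem of Friedgut, Kalai and Naor~\cite{FKN}, and we apply it in the manner of a dictatorship test~\cite{OD}.

\section{Network Model}
The nodes are numbered $0,\dots,m$. Node $m$ is the sink and nodes $1,\dots,m-1$ are relays. Node $i<m$ has a finite input alphabet $\set{X}_i$. In a \emph{noise-free line network}, the received symbols are
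\begin{align}
Y_i&=\varphi_i(X_{i-1},X_i),\qquad 1\le i\le m-1, \label{eq:ch}\\
Y_m&=X_{m-1}, \label{eq:sink}
\end{align}
for given functions $\varphi_i$.

A \emph{multi-band half-duplex line network} is the following special case. There are $\ell$ bands, a transmission alphabet $\set{Q}$ and an idle symbol $\N$. The first node is unconstrained, that is, $\set{X}_0=(\set{Q}\cup\{\N\})^\ell$. Relay $i$ has a list $\set{X}_i\subseteq(\set{Q}\cup\{\N\})^\ell$ of admissible inputs. In band $b$ it receives
\begin{equation}
Y_i[b]=\begin{cases}X_{i-1}[b],& X_i[b]=\N\\ X_i[b],& X_i[b]\in\set{Q}.\end{cases}
\end{equation}
The bands may also be viewed as the slots of a frame whose format is chosen when the frame begins. If $|\set{Q}|=1$, an input is just a transmit-listen pattern. With $\ell=1$ we recover the channel of~\cite{LKH10}.

Node $0$ and relay $k$ have independent uniform messages $W_0$ and $W_k$ of rates $R_0$ and $R_k$. At time $t\le n$, the input $X_{0t}$ is a function of $W_0$, and $X_{kt}$ is a function of $(W_k,Y_k^{t-1})$. Any other input $X_{it}$ is a function of $Y_i^{t-1}$. The sink estimates both messages from $Y_m^n$. The capacity region $\set{C}$ is the closure of the set of rate pairs that are achievable with vanishing average error probability.

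An algorithm \emph{approximates $\set{C}$ to within $\epsilon$} if, given the network, it outputs a finite set of rational points whose Hausdorff distance from $\set{C}$ in the maximum norm is at most $\epsilon$. Logarithms are to base $2$. We write $h_2$ for the binary entropy function, $d_H$ for Hamming distance, and $[n]=\{1,\dots,n\}$.

\section{The First or the Last Relay is a Source}
The following theorem carries the two results of~\cite{LKH10} over to our model. The proof follows theirs.

\begin{theorem}\label{th:ends}
(a) For a noise-free line network with $k=m-1$,
\begin{equation*}
\set{C}=\bigcup\left\{\begin{array}{l}
R_0\le H(Y_i|X_i),\quad 1\le i\le m-2\\
R_0\le H(Y_{m-1}|X_{m-1},U)\\
R_{m-1}\le H(Y_m|U)\\
R_0+R_{m-1}\le H(Y_m)\end{array}\right\}.
\end{equation*}
The union is over all $P_{X_0\dots X_{m-2}U}P_{X_{m-1}|U}$ with $|\set{U}|\le|\set{X}_{m-2}||\set{X}_{m-1}|+2$.

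(b) For a multi-band half-duplex line network with $k=1$,
\begin{equation*}
\set{C}=\bigcup\left\{\begin{array}{l}
R_0\le \E[\mathrm{idle}(X_1)]\log(|\set{Q}|+1)\\
R_0+R_1\le H(Y_i|X_i),\quad 2\le i\le m-1\\
R_0+R_1\le H(Y_m)\end{array}\right\}.
\end{equation*}
The union is over all $P_{X_1\dots X_{m-1}}$, and $\mathrm{idle}(x)$ is the number of bands in which $x$ equals $\N$.
\end{theorem}

\begin{IEEEproof}
(a) The bounds depend only on the laws of neighboring variables in the sequence $X_0,\dots,X_{m-2},U,X_{m-1}$. We may therefore take this sequence to be a Markov chain. Split both messages into blocks and draw new codebooks for each block. In block $b$, a codeword $u^n$ carries $w_{0,b-m+1}$. Node $m-1$ superposes its own message on $u^n$, and node $m-2$ superposes $w_{0,b-m+2}$ on $u^n$. Node $i<m-2$ superposes $w_{0,b-i}$ on the codeword of node $i+1$, which it knows. Each relay knows its own input and the cloud center of its predecessor. The packing lemma~\cite{EGK} gives the first two lines for the relays and the last two lines for the sink.

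For the converse, let $U_t=(X_{m-1}^{t-1},Y_{m-1}^{t-1})$. The event $U_t=u$ is the intersection of a condition on $W_0$ and a condition on $W_{m-1}$. The messages are thus independent given $U_t$, and so are $(X_{0t},\dots,X_{m-2,t})$ and $X_{m-1,t}$. By Fano's inequality, up to $o(n)$,
\begin{align*}
nR_0&\le H(Y_i^n)\le\textstyle\sum_t H(Y_{it}|X_{it}),\quad i\le m-2,\\
nR_0&\le H(Y_{m-1}^n|W_{m-1})\\
&\le\textstyle\sum_t H(Y_{m-1,t}|X_{m-1,t},U_t),\\
nR_{m-1}&\le H(Y_m^n|W_0)\le\textstyle\sum_t H(Y_{mt}|U_t),
\end{align*}
and $n(R_0+R_{m-1})\le\sum_tH(Y_{mt})$. The bound on $R_{m-1}$ uses that $(W_0,Y_m^{t-1})$ determines $U_t$, by (\ref{eq:sink}). Now include a uniform time index in $U$. Carath\'eodory's theorem gives the cardinality bound, since it suffices to preserve $P_{X_{m-2}X_{m-1}}$ and two conditional entropies.

(b) The converse is the cut-set bound. For achievability, node $0$ draws its codewords uniformly. Node $1$ sees them through erasures which do not depend on the current codeword, and this gives the first line. Nodes $1,\dots,m-1$ forward the message pair by superposition as in (a).
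\end{IEEEproof}

\begin{remark}
In~\cite[Th.~2]{LKH10}, the second line of (a) is stated without $U$. We keep $U$ because the codewords of node $m-2$ are superposed on $u^n$.
\end{remark}

\section{An Interior Relay is a Source}
\begin{theorem}\label{th:main}
(a) Fix $m$ and $k$ with $2\le k\le m-2$. There is an algorithm that takes a Turing machine $\mathsf{M}$ and an integer $\Delta\ge1$, and outputs a multi-band half-duplex line network with $|\set{Q}|=1$ and integers $R_0^*,R_k^*>\Delta$, such that
\begin{align*}
\mathsf{M}\text{ halts}&\ \Rightarrow\ (R_0^*,R_k^*)\in\set{C},\\
\mathsf{M}\text{ does not halt}&\ \Rightarrow\ (R_0^*-\Delta,R_k^*-\Delta)\notin\set{C}.
\end{align*}

(b) With general noise-free line networks in place of multi-band half-duplex ones, the same holds for $1\le k\le m-2$.
\end{theorem}

\begin{corollary}\label{cor}
Fix $m$, $k$ and $\epsilon>0$. An algorithm that approximates $\set{C}$ to within $\epsilon$ for all multi-band half-duplex line networks exists if and only if $k\in\{1,m-1\}$. For all noise-free line networks, one exists if and only if $k=m-1$.
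\end{corollary}
\begin{IEEEproof}
The regions of Theorem~\ref{th:ends} can be approximated by searching a grid of distributions. In the other cases take $\Delta\ge2\epsilon$. The output of an approximation algorithm contains a point that dominates $(R_0^*-\epsilon,R_k^*-\epsilon)$ if and only if $\mathsf{M}$ halts.
\end{IEEEproof}

\begin{remark}
The obstacle lies in the converse. A block code of length $n$, used repeatedly, turns the network into a multiple-access channel from $(W_0,W_k)$ to $Y_m^n$. Its capacity region, divided by $n$, is a computable inner bound. By Fano's inequality, the union of these bounds over all codes is dense in $\set{C}$. So in the cases of Theorem~\ref{th:main}, no algorithm can produce outer bounds that converge to $\set{C}$ for every network.
\end{remark}

\section{Proof of Theorem~\ref{th:main}}
We first derive an undecidable gluing problem. We then encode it in a network with three nodes and embed that network in a line.

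\subsection{Preliminaries}
Let $S$ be a finite set, $\set{K}$ a nonempty finite set of words in $S\cup S^{-1}$, and $\set{D}$ a family of subsets of $\set{K}$. Suppose each $s\in S$ acts as a permutation of a nonempty finite set. Call a point $x$ \emph{good} if $\{w\in\set{K}:xw=x\}\in\set{D}$.

\begin{lemma}[{\cite[Ths.~7.3, 7.4]{BCLV}, \cite[Th.~1.1]{BCV}}]\label{lem:bclv}
From a Turing machine $\mathsf{M}$ one can compute $(S,\set{K},\set{D})$ and a rational $\lambda_0\in(0,1)$ with the following properties. If $\mathsf{M}$ halts, there is a finite action in which every point is good. Otherwise, in every finite action, at least a fraction $\lambda_0$ of the points are not good.
\end{lemma}

A subgroup test in~\cite{BCLV} is a distribution on finitely many conditions of this kind. We have merged them by requiring all conditions in the support to hold, which can only reduce the fraction of accepted points.

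\begin{lemma}[\cite{Mar}]\label{lem:marton}
Let $\Omega$ be finite and let $e\in\Omega^N$ be random with $H(e)\ge N\log|\Omega|-D$. Then $e$ can be coupled with a uniform $\xi\in\Omega^N$ so that $\E\,d_H(e,\xi)\le\sqrt{ND}$.
\end{lemma}

Next, let $\xi\in\Omega^N$ be uniform and let $v\in\Omega$ be jointly distributed with it. Write $P(\xi)\in\mathbb{R}^\Omega$ for the law of $v$ given $\xi$. The Efron--Stein decomposition~\cite[Ch.~8]{OD} expresses $P$ as a sum of orthogonal functions $P_B$, $B\subseteq[N]$, such that $\E[P|\xi_A]=\sum_{B\subseteq A}P_B$. Put
\[
g(B)=\E\|P_B\|^2,\quad g^{(0)}=g(\emptyset),\quad g^{(1)}=\textstyle\sum_s g(\{s\}).
\]
Then $\sum_Bg(B)\le1$, and $g^{(0)}=\sum_y\Pr(v=y)^2$.

\begin{lemma}\label{lem:fkn}
We have $\max_s g(\{s\})\ge1-6\gamma$, where $\gamma=1-g^{(1)}+g^{(0)}$.
\end{lemma}
\begin{IEEEproof}
Fix $A\subseteq[N]$ and write $g^{(1)}_A=\sum_{s\in A}g(\{s\})$. The probability vectors $p=\E[P|\xi_A]$ and $p'=\E[P|\xi_{A^c}]$ are independent. They satisfy $\E\langle p,p'\rangle=g^{(0)}$ and $\E\|p\|^2\ge g^{(0)}+g^{(1)}_A$, and likewise for $p'$. Let $1_v$ be the unit vector at $v$ and put $D=\|1_v-p-p'\|^2$. Then
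\[
\E D=1-\E\|p\|^2-\E\|p'\|^2+2g^{(0)}\le1-g^{(1)}.
\]
Write $\|p\|^2=p(v)^2+D_1$ and $\|p'\|^2=p'(v)^2+D_2$. Since $p,p'\ge0$, we have $D_1+D_2\le D$, and hence
\[
\|p\|^2\|p'\|^2\le p(v)^2p'(v)^2+D\le\langle p,p'\rangle+D.
\]
Taking expectations gives $g^{(1)}_Ag^{(1)}_{A^c}\le\gamma$. Averaging over a uniform $A$ gives $(g^{(1)})^2-\sum_sg(\{s\})^2\le4\gamma$. Finally, $\max_sg(\{s\})\ge\sum_sg(\{s\})^2$ and $(g^{(1)})^2\ge1-2\gamma$.
\end{IEEEproof}

\subsection{A Gluing Problem}
A \emph{tile system} consists of the following.
\begin{itemize}
\item An odd integer $d\ge3$.
\item A set $J=J'\cup J''$ of \emph{connectors} $J'$ and \emph{corners} $J''$, where $|J'|$ is even and $d$ divides $|J''|$.
\item A finite set $\set{T}$ of \emph{tiles}. A tile is a nonzero integer matrix $\mu=(\mu_{jl})_{j\in J',l\in J''}$ that is either \emph{positive} (all entries $\ge0$) or \emph{negative} (all entries $\le0$).
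\end{itemize}

A \emph{gluing of length $n$} assigns a tile $\mu_t$ to each \emph{cell} $t\in[n]$ and partitions the set $[n]\times J$ of \emph{positions} into classes. A class is \emph{regular} if it consists of exactly two connectors or of exactly $d$ corners. For a regular connector class $\alpha$ and a regular corner class $\beta$, put
\[
\mu(\alpha,\beta)=\sum_{t,j,l:\ (t,j)\in\alpha,\ (t,l)\in\beta}\mu_{t,jl}.
\]
The pair $(\alpha,\beta)$ is a \emph{conflict} if $\mu(\alpha,\beta)\ne0$. The \emph{defect} of the gluing is the number of positions in irregular classes plus the number of conflicts.

\begin{lemma}\label{lem:glue}
From $\mathsf{M}$ one can compute a tile system and a rational $\lambda>0$ with the following properties. If $\mathsf{M}$ halts, some gluing has defect $0$. Otherwise, every gluing of any length $n$ has defect at least $\lambda n$.
\end{lemma}

\begin{IEEEproof}
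Take $(S,\set{K},\set{D})$ from Lemma~\ref{lem:bclv}, with all words written as nonempty strings.

\textit{Routes:} Let $\nu=2\max_{w\in\set{K}}|w|+1$ and $d=2\nu+1$. For each $w\in\set{K}$, append pairs $ss^{-1}$ to $w$ and to $ww^{-1}$ until each has length $\nu-1$ or $\nu$. Then replace every letter $s\in S$ by the two symbols $s,\iota$ and every letter $s^{-1}$ by $\iota,s$, where $\iota$ is a new symbol. Call the resulting strings the \emph{routes} $w^+$ and $w^-$. Routes with different names are regarded as different. Every route $u=u_1\dots u_{|u|}$ has even length, and
\begin{equation}\label{eq:len}
d-3\le|u|<d<2|u|.
\end{equation}

\textit{Tiles:} The connectors are the elements of $S\cup\{\iota\}$, plus a spare one if needed for parity. The corners are the pairs $(u,i)$ with $u$ a route and $i\in\mathbb{Z}_{|u|}$, plus at least $3|\set{K}|$ spare ones, so that $d$ divides $|J''|$. Fix $2|\set{K}|+1$ colors. To each triple of a route $u$, an index $i$ and a color $\chi$, assign a different power $\omega(u,i,\chi)$ of $2d+1$.

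A tile is obtained by coloring some corners $(u,i)$, with $i$ even in a positive tile and $i$ odd in a negative tile. The other corners are \emph{blank}. A corner $(u,i)$ of color $\chi$ contributes
\begin{itemize}
\item $\pm\omega(u,i,\chi)$ to its entry with connector $u_{i+1}$, and
\item $\pm\omega(u,i-1,\chi)$ to its entry with connector $u_i$.
\end{itemize}
The sign is that of the tile, and indices are modulo $|u|$. We allow every negative tile with at least one colored corner. We allow a positive tile if there are a color $\chi$ and a set $F\in\set{D}$ such that
\begin{itemize}
\item[(i)] $(w^+,0)$ is colored for every $w\in F$;
\item[(ii)] $(w^-,0)$ has color $\chi$ for every $w\in\set{K}\setminus F$;
\item[(iii)] $(w^-,2|w|)$ does not have color $\chi$ for any $w\in\set{K}$.
\end{itemize}

\textit{If $\mathsf{M}$ halts:} Take an action in which all points are good. Color the points greedily so that $x$ and $xw$ have different colors whenever $w\in\set{K}$ and $xw\ne x$. Create a positive cell $(x,+)$ and a negative cell $(x,-)$ for every point $x$. Pair connector $s\in S$ of $(x,+)$ with connector $s$ of $(xs,-)$. Pair each remaining connector of $(x,+)$ with the same connector of $(x,-)$.

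For every $x$ and $w\in\set{K}$, let $u=w^+$ if $xw=x$ and $u=w^-$ otherwise. Start at $(x,+)$ and pass through the connectors $u_1,u_2,\dots$ in turn. This walk is closed. Give the color of $x$ to corner $(u,i)$ of the cell reached after $i$ steps. No corner is colored twice, since every step is a bijection. These $|u|$ corners and $d-|u|\le3$ blank ones form a class. The remaining blank corners are grouped into classes of size $d$.

Conditions (i)--(iii) hold at $(x,+)$, with $\chi$ the color of $x$ and $F$ the set of words in $\set{K}$ that fix $x$. Every negative cell is reached by the first step of some walk, so it has a colored corner. Each step of a walk contributes some $+\omega$ and the same $-\omega$ to one pair of classes. The defect is therefore $0$.

\textit{If $\mathsf{M}$ does not halt:} Consider any gluing. Call a corner class $\beta$ \emph{sound} if it is regular, takes part in no conflict, and every connector that has a nonzero entry with a corner of $\beta$ lies in a regular class. Call a cell \emph{spoiled} if one of its corners lies in a class that is not sound. The number $n_s$ of spoiled cells is at most $d|J''|$ times the defect.

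Write $\pi_j(t)=t'$ if $t$ is positive, $t'$ is negative, and $\{(t,j),(t',j)\}$ is a class. For $s\in S$, the map $\pi_\iota^{-1}\circ\pi_s$ is a partial injection on the $n_+$ positive cells. Extend it to a permutation, and let $s$ act by this permutation.

Let $\beta$ be sound. Each sum $\mu(\alpha,\beta)$ has at most $2d$ terms of the form $\pm\omega$. As the sum vanishes and the base is $2d+1$, every power occurs equally often with both signs. Suppose $\beta$ contains corner $(u,i)$ of cell $t_i$ with color $\chi$. The term $\omega(u,i,\chi)$ can be cancelled only by a corner $(u,i+1)$ of color $\chi$. So $\beta$ contains such a corner, in the cell $t_{i+1}=\pi_{u_{i+1}}^{\pm1}(t_i)$, where the exponent is the sign of $t_i$.

Starting from a corner $(u,0)$ in $\beta$, we obtain cells $t_0,t_1,\dots$. If $t_{|u|}\ne t_0$, then $t_{|u|+i}\ne t_i$ for all $i$ by injectivity. In that case $\beta$ has at least $2|u|$ corners, contrary to (\ref{eq:len}). Hence $t_{|u|}=t_0$.

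Now let $t$ be positive and not spoiled. For $w\in F$, the walk along $w^+$ shows that $tw=t$. For $w\notin F$, the walk along $w^-$ shows that corner $(w^-,2|w|)$ of cell $tw$ has the color $\chi$ of $t$. Then $tw\ne t$ by (iii). So $t$ is good, and Lemma~\ref{lem:bclv} gives $n_s\ge\lambda_0n_+$.

Every negative cell that is not spoiled shares a regular connector class with a positive cell. Therefore
\[
n\le(|J'|+1)n_++n_s\le(|J'|+2)\,n_s/\lambda_0,
\]
and we can take $\lambda=\lambda_0/(d|J''|(|J'|+2))$.
\end{IEEEproof}

\subsection{The Core Network}
Fix the tile system of Lemma~\ref{lem:glue}, and let $\bar\mu=\max_{\mu\in\set{T}}\sum_{j,l}|\mu_{jl}|$. Give each connector the \emph{size} $\sigma_j=d$ and each corner the size $\sigma_j=2$. Then $r=\sum_{j\in J}\sigma_j/(2d)$ is an integer. The construction has integer parameters $\Lambda>\bar\mu$, $L$ and $\rho_0$, which will be chosen in this order. Put
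\[
h=\Lambda^2,\qquad\Omega=\{0,1\}^{2dh},\qquad\rho_1=2dhr.
\]

For a tile $\mu$, a connector $j$ and a corner $l$, define
\begin{align*}
c_\mu(\{j\})&=d\Lambda+\textstyle\sum_{l'}\mu_{jl'},\\
c_\mu(\{l\})&=2\Lambda+2\textstyle\sum_{j'}\mu_{j'l},\\
c_\mu(\{j,l\})&=-2\mu_{jl}.
\end{align*}
The first two numbers are positive. Below, $I$ ranges over these singletons and pairs. For $v,\tilde v\in\Omega^J$ and $\delta_j=\ind{v_j\ne\tilde v_j}$, we have the identity
\begin{multline}\label{eq:id}
\textstyle\sum_Ic_\mu(I)\ind{v_I\ne\tilde v_I}\\
=\textstyle\Lambda\sum_{j\in J}\sigma_j\delta_j+\sum_{j\in J',l\in J''}\mu_{jl}\,\delta_j(2\delta_l-1).
\end{multline}

A \emph{table} on a set is a function from that set to $\{0,1\}^L$. Its entries are called \emph{keys}. The core network has nodes $0,1,2$, of which $0$ and $1$ are sources and $2$ is the sink.

\textit{Input of node $0$:} The symbol $X_0$ consists of
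\begin{itemize}
\item a tile $\mu$;
\item for each $s\in[r]$, $2d\Lambda$ tables on $\Omega$, called \emph{issued};
\item for each $I$, $|c_\mu(I)|$ tables on $\Omega^I$, called \emph{issued} if $c_\mu(I)<0$ and \emph{redeemed} if $c_\mu(I)>0$;
\item a string of \emph{filler} bits and a word $z\in\{0,1\}^{\rho_0}$.
\end{itemize}

\textit{Input of node $1$:} The symbol $X_1$ consists of $r$ \emph{tokens} $e\in\Omega^r$, a vector $v\in\Omega^J$, a word $z'\in\{0,1\}^{\rho_0}$, and a list of keys. The list is long enough to present one key for each redeemed table of any tile.

\textit{Output at node $1$:} The channel checks that $z'=z$ and that, for every redeemed table on $\Omega^I$, the presented key equals the entry at $v_I$. If a check fails, $Y_1=\bot$. Otherwise $Y_1$ lists, in a fixed order,
\begin{itemize}
\item the entry at $e_s$ of each table issued for $s\in[r]$;
\item the entry at $v_I$ of each table issued for $I$;
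\item all entries of each redeemed table except the one at $v_I$;
\item the filler bits.
\end{itemize}
The number of filler bits depends on $\mu$ and is chosen so that this list has exactly $\rho_0$ bits. This is possible for all large $\rho_0$.

\textit{Output at node $2$:} The \emph{share} $\bar v_j$ is the string of the first $\sigma_jh$ bits of $v_j$. The sink receives $Y_2=(z',(\bar v_j)_{j\in J})$, which has $\rho_0+\rho_1$ bits.

The sink of the core sees only part of $X_1$, unlike in (\ref{eq:sink}). In Section~\ref{sec:embed} its role is played by a relay.

\subsection{Achievability}
Suppose there is a gluing of length $n_0$ with defect $0$. We show that $(\rho_0,\rho_1)$ is achievable in the core. Order the cells so that the positive ones come first. Use blocks of $n_0$ channel uses, with tile $\mu_t$ at time $t$ of each block. Every class has total size $2d$, so there are $n_0r$ classes. Identify them with the $n_0r$ tokens of a block.

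\textit{Coding at node $1$:} The tokens of each block are new message bits. Let $e_\alpha$ be the token of class $\alpha$ in block $b-1$. In block $b$, for each $(t,j)\in\alpha$, the value $v_{tj}$ is a fixed cyclic shift of $e_\alpha$. The shifts are chosen so that the shares of the members of $\alpha$ are disjoint pieces that cover $e_\alpha$. The sink thus learns every token one block later.

\textit{Coding at node $0$:} Since there are no conflicts, the tables can be matched as follows.
\begin{itemize}
\item For each class $\alpha$, we have $\sum_{(t,j)\in\alpha}c_{\mu_t}(\{j\})=2d\Lambda$. Match these redeemed tables of block $b$ with the $2d\Lambda$ tables issued for $e_\alpha$ in block $b-1$.
\item For each connector class $\alpha$ and corner class $\beta$, the numbers $c_{\mu_t}(\{j,l\})$ with $(t,j)\in\alpha$ and $(t,l)\in\beta$ sum to zero. Match the corresponding issued and redeemed tables within block $b$. The issued ones belong to positive cells and so come first.
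\end{itemize}
Node $0$ makes matched tables equal up to the cyclic shifts of their arguments.

Let $D_b$ consist of all tables redeemed in block $b$ and all filler bits of block $b$. A block issues as many tables as it redeems, so $D_b$ has $n_0\rho_0$ bits. These are new message bits of node $0$. The words $z$ of block $b$ spell out $D_{b-1}$. To start, let $D_0$, $D_1$ and the tokens of block $0$ be zero.

\textit{Decoding:} When a table is issued, node $1$ receives exactly the key it must present at redemption. At redemption it receives the rest of the table. By induction no check fails, node $1$ knows $D_b$ after block $b$, and it passes $D_b$ to the sink as the words $z'$ of block $b+1$. There are no errors, and the rates tend to $(\rho_0,\rho_1)$ as the number of blocks grows.

\subsection{Converse}
Suppose that every gluing of length $n$ has defect at least $\lambda n$. We show that, for suitable parameters, the pair $(\rho_0-1/\rho_0,\rho_1-1/\rho_0)$ is not in the capacity region of the core.

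Assume that it is. By Fano's inequality there is a code of some length $n$ with $H(W_1)\le n\rho_1$ and
\begin{align}
H(Y_1^n|W_1)&\ge n(\rho_0-2/\rho_0),\label{eq:f1}\\
H(Y_2^n|W_0)&\ge n(\rho_1-2/\rho_0).\label{eq:f2}
\end{align}
Let $e\in\Omega^{nr}$ collect all tokens. For a position $a=(t,j)$, write $v_a=v_{tj}$ and $\sigma_a=\sigma_j$. Let $\bar v$ collect all shares. The tiles $\mu_t$ are functions of $W_0$. Constants in $O(\cdot)$ depend only on the tile system and can be computed from it.

\textit{Step 1: The shares are almost uniform given $W_0$.} Let $f$ be the time average of $\Pr(Y_{1t}=\bot)$. From (\ref{eq:f1}),
\[
\rho_0-2/\rho_0\le h_2(f)+(1-f)\rho_0 .
\]
For $\rho_0\ge4$ this gives $f\le2/\rho_0$, and then $f\rho_0\le h_2(2/\rho_0)+2/\rho_0$. The word $z'_t$ equals $z_t$, a function of $W_0$, unless $Y_{1t}=\bot$. So the entropy of all words $z'_t$ given $W_0$ is at most $n(h_2(f)+f\rho_0)$. By (\ref{eq:f2}),
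\begin{equation}\label{eq:shares}
H(\bar v|W_0)\ge n(\rho_1-\theta),\qquad\theta=2h_2(2/\rho_0)+4/\rho_0 .
\end{equation}

\textit{Step 2: Comparing two runs.} Consider any joint law of $(W_0,W_1,\tilde W_1)$ in which $(W_0,W_1)$ and $(W_0,\tilde W_1)$ both have the original law. Run the code on both message pairs, and mark the second run by a tilde. Node $0$ sends the same sequence in both runs. Put
\[
\Phi_t=\textstyle\sum_Ic_{\mu_t}(I)\ind{v_{tI}\ne\tilde v_{tI}}-2d\Lambda\,d_H(e_t,\tilde e_t).
\]
We claim that
\begin{equation}\label{eq:two}
\E\textstyle\sum_t\Phi_t\le n\eta,\qquad\eta=(\rho_1+\log|\set{T}|+12)/L.
\end{equation}

Given $W_1$, $\tilde W_1$ and the earlier outputs of both runs, the inputs $X_{1t}$ and $\tilde X_{1t}$ are known. To describe $(Y_{1t},\tilde Y_{1t})$, first give $\mu_t$ and one bit saying whether either output is $\bot$. If one is, $2(\rho_0+1)$ further bits suffice. If neither is, both outputs are read from the same symbol $X_{0t}$, and we count as follows.
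\begin{itemize}
\item An issued table needs one key, or two if the runs read it at different arguments.
\item A redeemed table needs all keys but one, or all but two if $v_{tI}\ne\tilde v_{tI}$. The presented keys are correct and already known.
\end{itemize}
With the filler, this makes $\rho_0-L\Phi_t$ bits, a number that is never negative. Hence
\begin{align*}
n(\rho_0-1-\rho_1)&\stackrel{(a)}{\le}H(Y_1^n|W_1)-H(\tilde W_1)\\
&\le H(Y_1^n,\tilde Y_1^n|W_1,\tilde W_1)\\
&\stackrel{(b)}{\le}n(\rho_0+\log|\set{T}|+11)-L\,\E\textstyle\sum_t\Phi_t
\end{align*}
where
\begin{itemize}
\item (a) follows from (\ref{eq:f1}) and $H(\tilde W_1)\le n\rho_1$;
\item (b) follows from the chain rule, the description above, and $4f(\rho_0+1)\le10$.
\end{itemize}
This proves (\ref{eq:two}). From now on, $\delta_a=\ind{v_a\ne\tilde v_a}$.

\textit{Step 3: The tokens are almost uniform given $W_0$.} Apply (\ref{eq:two}) with $\tilde e=e$ and with $W_1,\tilde W_1$ conditionally independent given $(W_0,e)$. Since $\Lambda>\bar\mu$, the right side of (\ref{eq:id}) is at least $\sum_j\delta_j$. So $\E\sum_a\delta_a\le n\eta$.

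Conditional independence gives $H(v_a|W_0,e)\le H(v_a|\tilde v_a)$. For $\eta\le1/2$, Fano's inequality and concavity then give
\[
H(\bar v|W_0,e)\le n(|J|h_2(\eta)+2dh\eta).
\]
With (\ref{eq:shares}), we obtain $H(e|W_0)\ge n(\rho_1-\theta')$, where
\[
\theta'=\theta+|J|h_2(\eta)+2dh\eta .
\]
Apply Lemma~\ref{lem:marton} for each value of $W_0$ and use Jensen's inequality. This yields a uniform $\xi\in\Omega^{nr}$, independent of $W_0$, with $\E\,d_H(e,\xi)\le n\sqrt{r\theta'}$.

Given $\Lambda$, we now choose $L$ and then $\rho_0\ge4$ so large that
\begin{equation}\label{eq:par}
\theta<1,\qquad\eta<1/2,\qquad\eta+4d\Lambda\sqrt{r\theta'}<1/h .
\end{equation}

\textit{Step 4: Resampling.} Let $Z\subseteq[nr]$ be a random set whose law may depend on $W_0$, and which is otherwise independent of the first run and of $\xi$. Obtain $\tilde\xi$ from $\xi$ by redrawing the coordinates in $Z$. Then draw $\tilde W_1$, with new randomness, from the conditional law of $W_1$ given $(W_0,\xi)$, evaluated at $(W_0,\tilde\xi)$. This is a pair of runs as in Step~2, and
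\[
\E\,d_H(e,\tilde e)\le\E|Z|+2n\sqrt{r\theta'}.
\]

Call $Z$ \emph{fair} if $\Pr(s\in Z|W_0)=1/2$ for all $s$. For a fair $Z$ we have $2d\,\E|Z|=\sum_a\sigma_a/2$. So (\ref{eq:id}), (\ref{eq:two}) and (\ref{eq:par}) give
\begin{equation}\label{eq:key}
\Lambda\sum_a\sigma_a\Big(\E\delta_a-\frac12\Big)
+\E\sum_{t,j,l}\mu_{t,jl}\,\delta_{tj}(2\delta_{tl}-1)\le\frac nh .
\end{equation}

For each value of $W_0$, let $g_a(B)$ be the Efron--Stein weights of $v_a$ with respect to $\xi$. Given $(W_0,Z,\xi_{Z^c})$, the values $v_a$ and $\tilde v_a$ are independent and identically distributed. Therefore
\begin{equation}\label{eq:es}
\Pr(\delta_a=0|W_0,Z)=\textstyle\sum_{B:\,B\cap Z=\emptyset}g_a(B).
\end{equation}

\textit{Step 5: Each position follows one token.} Fix $W_0=w_0$, and let $p_a$ be the largest probability of a value of $\bar v_a$. Then $g_a^{(0)}\le p_a$, and Fano's inequality gives
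\[
p_a\sigma_ah\le1+\sigma_ah-H(\bar v_a|W_0=w_0).
\]
Sum over $a$ and average over $w_0$. Since $\sum_a\sigma_ah=n\rho_1$, (\ref{eq:shares}) yields
\begin{equation}\label{eq:g0}
\E\textstyle\sum_ag_a^{(0)}=O(n/h).
\end{equation}

Now let $Z$ be a uniformly random subset. Then $B$ avoids $Z$ with probability $2^{-|B|}$, so (\ref{eq:es}) gives
\[
\E[\delta_a|W_0]\ge\tfrac12+\tfrac14(1-g_a^{(1)})-g_a^{(0)}.
\]
The second sum in (\ref{eq:key}) is at least $-n\bar\mu$. It follows that $\E\sum_a(1-g_a^{(1)})=O(n/\Lambda)$.

Let $\tau(a)$ be an index $s$ that maximizes $g_a(\{s\})$, and put $\epsilon_a=1-g_a(\{\tau(a)\})$. Both are functions of $W_0$. By Lemma~\ref{lem:fkn},
\begin{equation}\label{eq:eps}
\E\textstyle\sum_a\epsilon_a=O(n/\Lambda).
\end{equation}
By (\ref{eq:es}), for every set $Z$,
\begin{equation}\label{eq:dict}
\Pr\big(\delta_a\ne\ind{\tau(a)\in Z}\,\big|\,W_0,Z\big)\le\epsilon_a .
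\end{equation}

For each value of $W_0$, the tiles $\mu_t$ and the nonempty sets $\tau^{-1}(s)$ form a gluing of length $n$. We identify each class with its index $s$. Let $n_{\rm irr}$ be the number of positions in irregular classes and $n_{\rm con}$ the number of conflicts. We bound both.

\textit{Step 6: Few positions are irregular.} Fix $W_0=w_0$. The \emph{load} of $s\in[nr]$ is $\sum_{a:\tau(a)=s}\sigma_a$, and the average load is $2d$. Let $A$ be the set of indices with load above $2d$, and let $G$ be their total excess over $2d$.

Take $Z=A^c$. If $\tau(a)\in A$, then conditional independence, (\ref{eq:dict}) and Fano's inequality give
\[
H(\bar v_a|\xi_A,w_0)\le H(\bar v_a|\tilde v_a,w_0)\le1+dh\epsilon_a.
\]
Describe first $\xi_A$, then these shares, and then the remaining shares. This shows that
\begin{align*}
H(\bar v|w_0)&\le2dh|A|+\sum_a(1+dh\epsilon_a)+h\sum_{a:\tau(a)\notin A}\sigma_a\\
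&=n\rho_1-hG+\sum_a(1+dh\epsilon_a).
\end{align*}
By (\ref{eq:shares}) and (\ref{eq:eps}), $\E G=O(n/\Lambda)$.

The total shortfall of the loads below $2d$ also equals $G$. So at most $2G$ indices have a load other than $2d$, and their total load is at most $(4d+1)G$. A class with $i$ connectors, $i'$ corners and load $2d$ satisfies $di+2i'=2d$. As $d$ is odd, $(i,i')$ is $(2,0)$ or $(0,d)$, and the class is regular. Hence
\begin{equation}\label{eq:irr}
\E\,n_{\rm irr}=O(n/\Lambda).
\end{equation}

\textit{Step 7: There are few conflicts.} For each value of $W_0$, the conflicts form a graph on the regular classes with degrees at most $d|J|$. Choose a matching in it with at least $n_{\rm con}/(2d|J|)$ edges.

Define $Z$ by indicators $\zeta_s$. They are independent fair bits, except that for each matched pair $(\alpha,\beta)$ we set $\zeta_\beta=\zeta_\alpha$ if $\mu(\alpha,\beta)>0$ and $\zeta_\beta=1-\zeta_\alpha$ otherwise. This $Z$ is fair. Every nonempty $B$ avoids it with probability at most $1/2$, so $\E[\delta_a|W_0]\ge1/2-g_a^{(0)}$. By (\ref{eq:g0}) and $h=\Lambda^2$, the first term of (\ref{eq:key}) is at least $-O(n/\Lambda)$.

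In the second term of (\ref{eq:key}), replace each $\delta_a$ by $\zeta_{\tau(a)}$. By (\ref{eq:dict}) and (\ref{eq:eps}), this changes the term by $O(n/\Lambda)$. Given $W_0$, we now evaluate it as follows.
\begin{itemize}
\item For distinct indices $s,s'$ that are not matched to each other, $\E[\zeta_s(2\zeta_{s'}-1)]=0$.
\item A matched pair contributes $|\mu(\alpha,\beta)|/2\ge1/2$.
\item A connector and a corner with the same index lie in an irregular class. Such terms contribute at least $-\bar\mu\,n_{\rm irr}/2$ in total.
\end{itemize}
So (\ref{eq:key}) becomes
\[
\frac{\E\,n_{\rm con}}{4d|J|}-\frac{\bar\mu}{2}\,\E\,n_{\rm irr}\le O(n/\Lambda).
\]
Together with (\ref{eq:irr}), the expected defect is at most $Cn/\Lambda$, for a constant $C$ that is computable from the tile system. Choose $\Lambda>\max\{\bar\mu,C/\lambda\}$. Then some value of $W_0$ gives a gluing with defect below $\lambda n$, which is a contradiction. The parameters $L$ and $\rho_0$ are computable by a search for (\ref{eq:par}).

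\subsection{Embedding in a Line}\label{sec:embed}
\textit{Widening the gap:} Take $\Delta\rho_0$ copies of the core in parallel, and put $R_0^*=\Delta\rho_0^2$ and $R_k^*=\Delta\rho_0\rho_1$. If $\mathsf{M}$ halts, $(R_0^*,R_k^*)$ is achievable. One use of the parallel network can be simulated by $\Delta\rho_0$ consecutive uses of the core. So if $\mathsf{M}$ does not halt, $(R_0^*-\Delta,R_k^*-\Delta)$ lies outside the capacity region.

\textit{Part (b):} Place the three nodes of the parallel network at $k-1$, $k$ and $k+1$. Note that $k+1\le m-1$. Give every transmitting node other than $k-1$ and $k$ the alphabet $\{0,1\}^{R_0^*+R_k^*}$, and let $Y_i=X_{i-1}$ for $i\notin\{k,k+1\}$. If $\mathsf{M}$ halts, the additional nodes simply forward the messages, with a delay that does not affect the rates.

Conversely, in any code for the line, $X_{k-1}^n$ is a function of $W_0$ and $Y_m^n$ is a function of $Y_{k+1}^n$. The code therefore yields a code for the parallel network with the same rates and error probability.

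\textit{Part (a):} Since $k\ge2$, the first link of the line just constructed is a plain bit pipe. We realize the line with $|\set{Q}|=1$. Let $\set{Y}_i$ be the range of $Y_i$. Treat $\set{X}_m$ as a singleton, with $\varphi_m(x,\cdot)=x$. The bands are divided into $m$ groups. Group $1$ has $R_0^*+R_k^*$ bands. For $2\le i\le m$, group $i$ has one band for each $(x,y)\in\set{X}_i\times\set{Y}_i$.

For each $x\in\set{X}_i$, relay $i$ has one admissible pattern. It is idle
\begin{itemize}
\item in the bands $(x,y)$, $y\in\set{Y}_i$, of group $i$, or in all bands of group $1$ if $i=1$;
\item in the bands $(x',y)$ of group $i+1$ with $\varphi_{i+1}(x,x')\ne y$.
\end{itemize}
It transmits in all other bands.

Consider a relay $i\ge2$ with input $x_i$. Among its idle bands in group $i$, it hears a transmission in exactly one, namely $(x_i,\varphi_i(x_{i-1},x_i))$. In group $i+1$ its predecessor always transmits, so those bands carry no information. The relay thus observes exactly $Y_i$, and the sink observes exactly $X_{m-1}$.

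Relay $1$ receives at least $R_0^*+R_k^*$ bits per use from node $0$. It may receive more, but $X_{k-1}^n$ remains a function of $W_0$. Both directions of part (b) therefore apply unchanged. \hfill\rule{2mm}{2mm}

\section{Discussion}
The two theorems locate the difficulty. If the sink sees the whole input of the relay source, the variable $U$ in Theorem~\ref{th:ends} captures what the relay source knows about its predecessor. If the next node sees only a part of that input, no computable description exists in general. The core network shows that three nodes are then enough. An interior relay is in this situation, because its successor must itself transmit and so misses part of what is sent.

Our gap is additive, and it is small compared with the rates. Some such limitation is unavoidable. The two single-source capacities are computable by Theorem~\ref{th:ends}(a), and time-sharing between them achieves at least half of any rate pair in $\set{C}$. We do not know whether $\set{C}$ can be approximated to within every factor larger than one.

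The construction needs a very large number of bands and specially designed lists. It does not decide the single-band problem of~\cite{LKH10}, or the problem for any other fixed $\ell$. It does show that a converse for an interior source has to use special features of the channel. No computable converse is tight for all noise-free line networks, as the converse for the last relay is.

\end{document}
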